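# A Lorenz attractor in boosted flocking of three agents on a sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the spherical Cucker–Smale model with attraction, repulsion and a boost term, for which Choi, Kwon and Seo observed convergence to formation flight in simulations. We show that this convergence does not hold for all gains, even after null sets of gains and initial data are discarded. We take three agents and any admissible communication profile that is smooth and obeys a slope bound at one distance; the profile used in the simulations qualifies. For an open set of gains, the motion modulo rotations has a Lorenz attractor, and the speeds and mutual distances fail to converge for almost every initial datum in an open set. The gains correspond to stiff bonds and fast flight, and the chaotic oscillation is small. We locate a triple zero eigenvalue by hand and then apply the computer-assisted theorem of Capiński, Turaev and Zgliczyński on the Shimizu–Morioka system.

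## 1. Introduction

In the Cucker–Smale model [5], each agent relaxes its velocity toward those of the others. On a curved space, the velocities are compared by parallel transport [2, 8]. Li and Spong [10] obtained stationary formations on the sphere from attraction, repulsion and individual damping. Choi, Kwon and Seo [3] replaced the damping by the flocking operator and classified the limiting motions. To keep the formation moving, they added a boost term. Their simulations converge to flight at constant speed, and they interpret the flocking operator as a stabilizer for the boost.

In this paper, we ask whether that observation can become a convergence theorem for all gains. For three agents, the boosted model is

$$
\begin{aligned}
\dot x_i&=v_i,\\
\dot v_i&=-\|v_i\|^2x_i+f(\|v_i\|)v_i+\frac k3\sum_{j\ne i}\psi(\|x_i-x_j\|)\big(R_{x_j\to x_i}v_j-v_i\big)\\
&\qquad+\frac13\sum_{j\ne i}\sigma(\|x_i-x_j\|^2)\big(x_j-\langle x_i,x_j\rangle x_i\big).
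\end{aligned}\tag{1.1}
$$

Here $(x_i,v_i)\in T\mathbb S^2$, $R$ is parallel transport along the shorter arc, and

$$
\sigma(s)=\sigma_a-\sigma_rs^{-\beta},\qquad f(s)=2\max\{1-s/b,\,0\}.
$$

The analysis in [3] takes $\beta=1$, and the simulations there also vary $\beta$. We call the positive numbers $(k,\sigma_a,\sigma_r,b)$ the *gains*.

As in [3], the profile $\psi$ is *admissible* if it is decreasing and $C^1$ on $[0,2]$, with $\psi(2)=0$ and $\psi'(2)<0$. We also assume that

$$
\psi\text{ is }C^\infty\text{ near }d_*:=\sqrt{6-2\sqrt3},\qquad |\psi'(d_*)|\le 8\psi(d_*).\tag{1.2}
$$

The profile $\psi(x)=2(e^{2-x}-1)$ of [3] has $|\psi'(d_*)|<3\psi(d_*)$.

A later version [4] of that paper quantifies the damping caused by holonomy and bounds the input needed for a prescribed rigid motion. It also notes that suitable propulsion along the velocities can fly a triangle about an axis perpendicular to its centroid. Our attractor bifurcates from a flight of this kind. Chaos has been seen numerically in other swarm models [7, 12], but we know of no earlier proof of a strange attractor in a Cucker–Smale type system.

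**Definition 1.1.** The *reduced flow* is the flow induced by (1.1) on the nine-dimensional quotient of $\{\det(x_1,x_2,x_3)>0\}\subset(T\mathbb S^2)^3$ by $SO(3)$. A *formation flight* is a rigid rotation with constant nonzero angular velocity. It is an equilibrium of the reduced flow.

We use the term *Lorenz attractor* in the sense of Afraimovich, Bykov and Shilnikov, as set out in [1, Section 1.2]. The properties we need are listed in Theorem 4.3. Our main results are the following.

**Theorem 1.** *Let $\psi$ be admissible and satisfy (1.2), and let $0<\beta<2+\sqrt3$. For every sufficiently small $\varepsilon>0$, there are gains with*

$$
k\psi(d_*)=3+\sqrt3+O(\varepsilon),\quad \sigma_r/\sigma_a=d_*^{2\beta}+O(\varepsilon),\quad \sigma_a\asymp\varepsilon^{-3},\quad b\asymp\varepsilon^{-2},
$$

*and a formation flight at which the reduced flow has a triple zero eigenvalue and six eigenvalues with negative real part.*

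*Moreover, fix $\alpha_0,\lambda_0>0$ and a ball in $\mathbb R^3$. After an arbitrarily small change of these gains, and a change of coordinates and time scale, the vector field on the center manifold is arbitrarily $C^2$-close on that ball to the Shimizu–Morioka system*

$$
\dot y_1=y_2,\qquad \dot y_2=(1-y_3)y_1-\lambda_0y_2,\qquad \dot y_3=-\alpha_0y_3+y_1^2.\tag{1.3}
$$

**Theorem 2.** *Under the same assumptions, every neighborhood of the gains in Theorem 1 contains a nonempty open set of gains for which the reduced flow has a compact attracting set $\Lambda$ with the following properties.*

1. *$\Lambda$ contains a Lorenz attractor. The flow on $\Lambda$ has positive topological entropy, and each of its orbits has a positive Lyapunov exponent.*
2. *For almost every initial datum in the open basin of $\Lambda$, the reduced solution converges neither to an equilibrium nor to a periodic orbit, and neither*

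$$
\|v_1\|-\|v_2\|\qquad\text{nor}\qquad\|x_1-x_3\|-\|x_2-x_3\|\tag{1.4}
$$

*has a limit as $t\to\infty$.*

**Remark 1.2.**

1. The theorems cover the boost, the force law and the communication profile of [3]. We choose only the number of agents and the four gains.
2. The construction is local. The speeds are of order $\varepsilon^{-1}$, well below $b$, and the chaotic motion is a small wobble of a nearly rigid triangle. It does not contradict the six-agent simulations in [3].
3. Theorem 1 uses no computer assistance. Theorem 2 uses it only through [1].

That (1.3) is a normal form for a symmetric triple zero eigenvalue is known [13]. The separation of rotations from vibrations [11] and slow manifold expansions [6] are also standard. Our task is to find this degeneracy in (1.1) with the right signs, and to show that the other modes are stable. The second point is delicate: when the boost cancels the damping of rotations, it also cancels the leading damping of one vibration.

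Section 2 collects the algebra of the flocking operator on a triangle. Section 3 derives the slow dynamics, and Section 4 proves the two theorems. Section 5 concludes.

**Notation.** We write $X=(x_1,x_2,x_3)$, and $\{i,j,l\}=\{1,2,3\}$. Tangent vectors at $X$ are arrays $\xi=(\xi_i)$ with $\langle\xi,\eta\rangle=\sum\langle\xi_i,\eta_i\rangle$. For $\Omega\in\mathbb R^3$, we put

$$
u_i=\langle\Omega,x_i\rangle,\quad P_i\Omega=\Omega-u_ix_i,\quad P\Omega=(P_i\Omega)_i,\quad \Omega\times X=(\Omega\times x_i)_i.
$$

Further, $J\xi=(x_i\times\xi_i)_i$, $g_i=\langle x_j,x_l\rangle$, $G$ is the Gram matrix of $X$, and $I\Omega=\sum P_i\Omega$ is the inertia tensor.

## 2. Elementary properties of the flocking operator on a triangle

Define $w$ by $k\psi(\sqrt{2-2g})=(1+g)w(g)$. We combine the flocking operator with the linear part of the boost:

$$
(D\xi)_i=\frac k3\sum_{j\neq i}\psi(\|x_i-x_j\|)(\xi_i-R_{x_j\to x_i}\xi_j)-2\xi_i.
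$$

Parallel transport is an orientation-preserving isometry, so $D=D_X$ is symmetric and commutes with $J$. Define the symmetric $3\times3$ matrix $B=B_X$ by

$$
\langle\tilde\Omega,B\Omega\rangle=\langle\tilde\Omega\times X,D(\Omega\times X)\rangle.
$$

Since $P\Omega=J(\Omega\times X)$, at every configuration we have

$$
\langle P\Omega,DP\Omega\rangle=\langle\Omega,B\Omega\rangle.\tag{2.1}
$$

**Lemma 2.1.** *If $G$ is invertible and $\tilde u_i=\langle\tilde\Omega,x_i\rangle$, then*

$$
\sum_i(D(\Omega\times X))_i=-2\Omega\times\sum_ix_i,\tag{2.2}
$$

$$
\langle\tilde\Omega,B\Omega\rangle=\sum_i\frac{(1-g_i)w(g_i)}3(\tilde u_j+\tilde u_l)(u_j+u_l)+2\tilde u^Tu-6\tilde u^TG^{-1}u.\tag{2.3}
$$

*Proof.* Let $v=\Omega\times X$. This motion preserves distances, so $R_{x_j\to x_i}v_j-v_i$ is parallel to $x_i\times x_j$. Transport fixes that vector, and $\langle v_j-v_i,x_i\times x_j\rangle=(1-g_l)(u_i+u_j)$. Hence

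$$
R_{x_j\to x_i}v_j-v_i=\frac{u_i+u_j}{1+g_l}\,x_i\times x_j.
$$

Antisymmetry in $i,j$ gives (2.2); the component of this cancellation along $\Omega$ is used in [4]. Pairing with $\tilde\Omega\times X$ and using $\langle\tilde\Omega,\Omega\rangle=\tilde u^TG^{-1}u$ gives (2.3). ∎

Now let $X$ be equilateral: $x_i=he+\sqrt\kappa\,r_i$, with $h>0$ and $\kappa=1-h^2$. Here $e$ is the vertical unit vector, and the horizontal unit vector $r_{i+1}$ is $r_i$ rotated about $e$ by $2\pi/3$. All $g_i$ equal $g=(3h^2-1)/2$. Put

$$
\theta_i=hr_i-\sqrt\kappa\,e,\qquad\varphi_i=e\times r_i,\qquad\chi_i=\chi+2\pi i/3.
$$

The horizontal vector $n=n(\chi)=\sin\chi_i\,r_i+\cos\chi_i\,\varphi_i$ does not depend on $i$. A prime on a function of $\chi$ denotes its derivative, so $n'=n\times e$. We write

$$
[p_1,p_2]=(p_1\cos\chi_i\,\theta_i+p_2\sin\chi_i\,\varphi_i)_i.
$$

This array has squared norm $\frac32(p_1^2+p_2^2)$. It is orthogonal to $\theta$, to $\varphi$, and to every $[\tilde p_1,\tilde p_2]'$. We have

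$$
n\times X=[1,-h],\quad Pn'=[h,-1],\quad e\times X=\sqrt\kappa\,\varphi,\quad Pe=-\sqrt\kappa\,\theta.
$$

Put $\zeta=[h,1]$. The orthogonal complement $\mathcal V$ of the rotations has the orthogonal basis $Pe,\zeta,\zeta'$. We call $Pe$ the *breathing mode*.

Rodrigues' formula reads $(1+g_l)R_{x_j\to x_i}\xi_j=P_i\xi_j+(x_j\times\xi_j)\times x_i$. On an equilateral triangle it gives

$$
D\xi=\big(w(1+h^2)-2\big)\xi-\frac w3P\Big(\sum\xi_j\Big)-\frac w3\Big(\sum x_j\times\xi_j\Big)\times X.
$$

In particular, $D(e\times X)=(2wh^2-2)\,e\times X$ and

$$
D[p_1,p_2]=\Big(\frac{w(1+h^2)}2-2\Big)[p_1,p_2]+wh[p_2,p_1].\tag{2.4}
$$

Also $I=\operatorname{diag}(2+g,2+g,3\kappa)$, and (2.3) gives

$$
I^{-1}B=\operatorname{diag}(\rho_1,\rho_1,\rho_2)-2,\qquad\rho_1=\frac{(1-g)^2w(g)}{3(2+g)},\quad\rho_2=\frac23(1+2g)w(g).\tag{2.5}
$$

Thus $B=0$ when $g=\sqrt3-2$ and $w(g)=h^{-2}$, that is, when the side length is $d_*$ and $k\psi(d_*)=3+\sqrt3$. We call this the *balanced triangle* $X_*$. From now on, $g,h,\kappa$ denote their values there:

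$$
\gamma:=1+g=\sqrt3-1,\quad1-g=\sqrt3\gamma,\quad\kappa=\frac{2\gamma}{\sqrt3},\quad1+h^2=\frac2{\sqrt3},\quad h^{-2}=3+2\sqrt3.
$$

At leading order, the profile enters only through $\Theta=\gamma w'(g)$. Since $\Theta+h^{-2}=-k\psi'(d_*)/d_*$, condition (1.2) implies

$$
-h^{-2}\le\Theta<18.\tag{2.6}
$$

We set $\Xi=\dfrac2{3h^2\gamma}+\dfrac{2\Theta}{\sqrt3}$, and write $\partial_\xi$ for the derivative along a displacement $\xi$.

**Lemma 2.2.** *The following hold at $X_*$.*

*(i) $D(e\times X)=DPe=0$ and $D(n\times X)=(\gamma/h)\zeta$. On the span of $\zeta,\zeta'$, we have $\langle\xi,D\xi\rangle=2\sqrt3\|\xi\|^2$.*

*(ii) $\partial_\zeta g_i=\sqrt{3\kappa}\cos\chi_i$. The symmetric operator $K$ defined by $\langle\xi,K\xi\rangle=(1-g)^{-1}\sum(\partial_\xi g_i)^2$ has eigenvalue $0$ on rotations, $6h^2$ on $Pe$, and $\sqrt3$ on $\zeta,\zeta'$.*

*(iii) $\langle n',(\partial_\zeta I)n\rangle=-\sqrt{3\kappa}\sin3\chi$, $\ \langle e,(\partial_\zeta I)n\rangle=0$, and $\langle n',(\partial_\zeta I)e\rangle=3h\kappa$.*

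*(iv) Let $\Omega,\tilde\Omega$ be horizontal, and put $w_1=\Theta/\sqrt3-1/(3h^2)$. Then*

$$
\langle\tilde\Omega,(\partial_\xi B)\Omega\rangle=\sum_i\partial_\xi g_i\Big(\frac{6(\tilde u_ju_l+\tilde u_lu_j)}{(1-g)^2}+w_1\tilde u_iu_i\Big),\qquad
\langle e,(\partial_\xi B)\Omega\rangle=-h\Xi\sum_iu_i\,\partial_\xi g_i.
$$

*Proof.* Part (i) follows from the formulas for $D$ and from $DJ=JD$. At $X_*$, the two coefficients in (2.4) are $\sqrt3$ and $1/h$.

For (ii), use $\langle\theta_i,x_{i\pm1}\rangle=-\frac32h\sqrt\kappa$ and $\langle\varphi_i,x_{i\pm1}\rangle=\pm\frac12\sqrt{3\kappa}$. These give the stated derivative and $\partial_{Pe}g_i=3h\kappa$. The eigenvalues follow from $\|\zeta\|^2=\sqrt3$ and $\|Pe\|^2=3\kappa$.

For (iii), insert $\partial_\xi I=-\sum(\xi_ix_i^T+x_i\xi_i^T)$ and use

$$
\sum\sin\chi_i\cos^2\chi_i=-\sum\sin^3\chi_i=\tfrac34\sin3\chi.
$$

For (iv), the matrix of the form (2.3) in $\tilde u,u$ vanishes at $X_*$, so only this matrix has to be differentiated. The derivative of $(1-g)w/3$ is $w_1$. For horizontal $\Omega$, we have $\sum u_i=0$ and $Gu=(1-g)u$. For $\tilde\Omega=e$, we have $\tilde u_i=h$ and $G\tilde u=3h^2\tilde u$. Finally, $\frac2{h^2(1-g)}+2w_1=\Xi$. ∎

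The quadratic part of the boost involves

$$
W_i=\|n\times x_i\|=\sqrt{1-\kappa\sin^2\chi_i},\qquad\Phi(\chi)=\sum_iW_i^3,
$$

and the Hessian of $\frac13\sum\|v_i\|^3$ at $v=n(0)\times X_*$, which is

$$
\Sigma(\xi)=\sum_i\Big(W_i\|\xi_i\|^2+\frac{\langle n\times x_i,\xi_i\rangle^2}{W_i}\Big)\Big|_{\chi=0}.
$$

At $\chi=0$, we have $W_3=1$ and $W_1=W_2=W:=\sqrt{\gamma/2}$. Direct evaluation, using $g=-2W^4$, gives

$$
\begin{gathered}
\Phi(0)=\Big(\sum W_i\sin\chi_i\Big)'(0)=\Sigma(\theta)-\Sigma(\varphi)=1+2W^3,\\
\Phi''(0)=2\sqrt3\,W(1-W)^2>0.
\end{gathered}\tag{2.7}
$$

## 3. Slow dynamics of a stiff triangle

We parametrize the gains by $(a_1,a_2,S,m)$, with $S,m>0$, and a small $\varepsilon>0$. The ratio $\rho_2/\rho_1$ in (2.5) has nonzero derivative in $g$. Hence the equations

$$
\rho_1=2-\varepsilon a_1,\qquad\rho_2=2+\varepsilon a_2
$$

smoothly determine $k$ and an equilateral triangle $X_0$, whose inner products are $g_0=g+O(\varepsilon)$. Put

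$$
\mu=m\varepsilon,\qquad\sigma_a=\frac3{\beta\mu^2\varepsilon},\qquad\sigma_r=(2-2g_0)^\beta\sigma_a,\qquad b=\frac2{\mu\varepsilon S}.\tag{3.1}
$$

For fixed $\varepsilon$, this is a local diffeomorphism from the four parameters to the four gains.

Use $t/\mu$ as the new time, so that velocities are multiplied by $\mu$. Bounded new velocities correspond to speeds below $b$. For these, (1.1) becomes

$$
\nabla_tv=-\varepsilon^{-1}\nabla\sum_iU(g_i)-\mu Dv-\mu\varepsilon S\,(\|v_i\|v_i)_i,\qquad
U'(s)=\frac1\beta\Big(\Big(\frac{1-g_0}{1-s}\Big)^\beta-1\Big).\tag{3.2}
$$

We also allow $m=0$ in (3.2). In this section and in Proposition 4.1, $O(\varepsilon^j)$ means $\varepsilon^j$ times a smooth function of $\varepsilon$, the variables and the parameters. These errors can therefore be differentiated.

Write a configuration as a rotation of $\exp_{X_0}q$, with $q\in\mathcal V$ small. Let $\Omega$ and $L$ be the angular velocity and the angular momentum in this moving frame, and let $p=\dot q$. Then $L=I(q)\Omega+C(q)p$ for a smooth linear map $C(q)$. We have $C(0)=0$, because $\mathcal V$ is orthogonal to rotations. The reduced equations have the form

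$$
\dot L=L\times\Omega+\mu T,\qquad\dot q=p,\qquad\varepsilon\dot p=-\mathcal K(q)+\varepsilon\mathcal N(L,q,p),\tag{3.3}
$$

with smooth right-hand sides. If $\Pi$ is the orthogonal projection onto $\mathcal V$, then

$$
T=-\sum_ix_i\times\big((Dv)_i+\varepsilon S\|v_i\|v_i\big),\qquad\mathcal K(0)=0,\quad d\mathcal K(0)=K+O(\varepsilon),
$$

$$
\mathcal N(L,0,0)=-\Pi\big((u_iP_i\Omega)_i+\mu D(\Omega\times X_0)\big)+O(\varepsilon^2).
$$

Consider a graph $(q,p)=(Q(L),Z(L))$, and let $F(L)$ be the value of $\dot L$ on it. The graph is invariant if

$$
Z=dQ\,F,\qquad\mathcal K(Q)=\varepsilon(\mathcal N-dZ\,F).
$$

Since $K$ is invertible on $\mathcal V$, these equations can be solved successively in powers of $\varepsilon$. We stop at second order, leaving an error $O(\varepsilon^3)$. Then $Q=\varepsilon Q_1+\varepsilon^2Q_2+\mu\varepsilon Q_d$, where $Q_2$ does not depend on $m$, and

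$$
Q_1=-K^{-1}\Pi(u_iP_i\Omega)_i,\qquad Q_d=-K^{-1}\Pi D(\Omega\times X_*).
$$

Here and in the formulas for $Y$ below, everything is evaluated at $X_*$, with $\Omega=I^{-1}L$.

Let $F_H$ be the field obtained for $m=0$. Since $B=0$ at $X_*$, substitution gives

$$
F=F_H+\mu\varepsilon Y+O(\varepsilon^3),\qquad Y=Y_0+Y_1+Y_2+Y_3+Y_4,\tag{3.4}
$$

where

$$
\begin{aligned}
Y_0&=\operatorname{diag}(a_1,a_1,-a_2)L, &Y_1&=-S\sum\|\Omega\times x_i\|P_i\Omega,\\
Y_2&=-(\partial_{Q_1}B)\Omega, &Y_3&=-L\times I^{-1}(\partial_{Q_d}I)\Omega,\\
Y_4&=-\sum x_i\times\big(D\,dQ_1(L\times\Omega)\big)_i.
\end{aligned}
$$

The next lemma relates this expansion to the exact system.

**Lemma 3.1.** *The equilibria of (3.3) near $q=p=0$ correspond to the zeros of a field $F+O(\varepsilon^3)$. Through each of them passes a graph over $L$ that is invariant up to cubic terms. The Taylor coefficients of order at most two of this graph, and of the field induced on it, agree with those of $(Q,Z)$ and $F$ up to $O(\varepsilon^3)$.*

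*Proof.* With $\eta=(q-Q,p-Z)$, the system reads

$$
\dot L=F+O(\eta),\qquad
\begin{pmatrix}1&0\\0&\varepsilon\end{pmatrix}\dot\eta=\Big[\begin{pmatrix}0&1\\-K&0\end{pmatrix}+O(\varepsilon)\Big]\eta+O(|\eta|^2)+O(\varepsilon^3).
$$

For each $L$, the second right-hand side has a unique small zero, and it is $O(\varepsilon^3)$. This proves the first assertion.

At an equilibrium $(L_0,\eta_0)$, seek $\eta=\eta_0+H(\ell)$, where $\ell=L-L_0$ and $H=(H^q,H^p)$ has terms of degrees one and two. Invariance through degree two is a finite system of equations, smooth at $\varepsilon=0$, which $H=0$ solves up to $O(\varepsilon^3)$. Its linearization at $\varepsilon=0$, $H=0$ is triangular by degree. The diagonal blocks are

$$
(H^q,H^p)\mapsto\big(H^p-dH^q\,dF(L_0)\ell,\ -KH^q\big).
$$

These are invertible, so the implicit function theorem applies. ∎

We use coordinates $(\omega,\chi,z)$ in which $\|L\|=\sqrt3\,\omega$, the horizontal part of $L$ points along $n(\chi)$, and $\langle L,e\rangle=3\kappa z$. At $X_*$, this means $\Omega=\omega n+ze+O(z^2)$.

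Reflection in $n(0)^\perp$, followed by the exchange of agents 1 and 2, is a symmetry of (3.2). It acts by

$$
(\omega,\chi,z)\mapsto(\omega,-\chi,-z),
$$

and all the constructions above respect it. The words *symmetric*, *even* and *odd* refer to this involution.

**Lemma 3.2.** *The field $F_H$ preserves $\omega$. The $(\chi,z)$ block $M_H(\omega)$ of its derivative at $(\omega,0,0)$ satisfies*

$$
M_H=\begin{pmatrix}0&-3h^2\\0&0\end{pmatrix}+O(\varepsilon),\quad\operatorname{tr}M_H=O(\varepsilon^3),\quad\det M_H=-c_0\varepsilon^2\omega^6+O(\varepsilon^3),
$$

*where $c_0>0$ depends only on $\beta$.*

*Proof.* The field has the form $L\times\Omega$, so it preserves $\|L\|$. At $\varepsilon=0$, it gives $\dot z=0$ and $\dot\chi=(1-\sqrt3\kappa)z=-3h^2z$.

For $m=0$, system (3.3) is Hamiltonian on each level set of $\|L\|$. At a symmetric equilibrium, the odd part of its linearization is a four-dimensional linear Hamiltonian system. Two eigenvalues are $\pm i\nu$, with $\varepsilon\nu^2\to\sqrt3$. The other two have sum zero, so Lemma 3.1 gives the trace. Their product is a positive multiple of $\nu^{-2}$ times the determinant of the odd Hessian of the energy. The multiple comes from the symplectic form and has a positive limit as $\varepsilon\to0$.

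To compute the Hessian, use the frame in which the matrix with columns $x_i$ is $G^{1/2}$. The energy is a positive definite form in the shape velocities plus

$$
\mathcal H=\tfrac12L^T(3-G)^{-1}L+\varepsilon^{-1}\sum U(g_i).
$$

At the symmetric equilibrium, $L$ is parallel to $(1,-1,0)$, and

$$
g_1=g_2=g_0,\qquad U'(g_3)=\tau:=\tfrac12\varepsilon\varpi^2,\qquad\varpi=\|L\|/\iota,\qquad\iota=2+g_3.
$$

The odd variations are $\delta L=y$ in the plane with basis $(1,1,0)/\sqrt2$, $(0,0,1)$, and $\delta g_2=-\delta g_1=s$. On this plane, $G-(1-g_3)$ and $(\delta G)L$ are

$$
E=\begin{pmatrix}2g_3&\sqrt2g_0\\\sqrt2g_0&g_3\end{pmatrix},\qquad\upsilon=(0,\pm\sqrt2\|L\|s)^T.
$$

Expanding the inverse with $\|L\|$ fixed, the quadratic part of $2\iota^2\mathcal H$ is

$$
y^TEy+2y^T\upsilon+(Ey+\upsilon)^T(\iota-E)^{-1}(Ey+\upsilon)+\frac{2\iota^2s^2}{\varepsilon(1-g_0)}.
$$

Its $y$ block is $\iota E(\iota-E)^{-1}$. Eliminating $y$ replaces the first three terms by $-\upsilon^TE^{-1}\upsilon$. The determinant is therefore

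$$
\frac{4\iota^4}{\det(\iota-E)}\Big(\frac{g_3^2-g_0^2}{\varepsilon(1-g_0)}-\varpi^2g_3\Big).
$$

The first factor is positive, since $\iota-E$ is a block of the inertia tensor. Moreover,

$$
g_3-g_0=(1-g_0)\big(\tau-\tfrac12(1+\beta)\tau^2\big)+O(\varepsilon^3).
$$

Hence the second factor is $-\frac14\varepsilon\varpi^4(1+\beta g_0)+O(\varepsilon^2)$. The assumption $\beta<2+\sqrt3$ says exactly that $1+\beta g>0$.

It follows that $\det M_H=-c(\omega)\varepsilon^2+O(\varepsilon^3)$ with $c(\omega)>0$. For fixed $g_0$, rescaling time shows that the eigenvalues at $(\varepsilon,\omega)$ are $\omega$ times those at $(\varepsilon\omega^2,1)$. Thus $c(\omega)=c_0\omega^6$. ∎

**Lemma 3.3.** *There are constants $c_1,c_2>0$ such that*

$$
Y^\omega(\omega,\chi,0)=a_1\omega+\sqrt3\,\omega^3-\frac{S\omega^2}{\sqrt3}\Phi(\chi),\qquad
\partial_\chi Y^z(\omega,0,0)=c_1\omega^3+c_2S\omega^2.
$$

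*At $(1,0,0)$, with $c_3=\langle e,(\partial_{Q_1}B)e\rangle/(3\kappa)$, we have*

$$
-(\partial_\chi Y^\chi+\partial_zY^z)=\hat\lambda:=a_2+c_3+\frac S3\Sigma(\varphi)+\frac{S\Phi''(0)}{3\sqrt3}-h^2\gamma\Xi+\frac\gamma{\sqrt3}.\tag{3.5}
$$

*Proof.* We have $Y^z=\langle Y,e\rangle/(3\kappa)$. At $z=0$, also $Y^\omega=\langle Y,n\rangle/\sqrt3$ and $Y^\chi=\langle Y,n'\rangle/(\sqrt3\omega)$.

The term $Y_0$ contributes $a_1\omega$ to $Y^\omega$ and $a_2$ to $\hat\lambda$. The term $Y_4$ contributes nothing: it vanishes at $z=0$, and $\langle Y_4,e\rangle=0$ by Lemma 2.2(i).

*The term $Y_1$.* This is the $\Omega$-gradient of $-\frac S3\sum\|\Omega\times x_i\|^3$. At $z=0$, its components along $n,n',e$ are

$$
-S\omega^2\Phi,\qquad-\tfrac13S\omega^2\Phi',\qquad Sh\sqrt\kappa\,\omega^2\sum W_i\sin\chi_i.
$$

Thus $c_2>0$ by (2.7). At $(1,0,0)$, we also have $\partial_zY_1^z=-\frac S3\Sigma(\varphi)$.

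*The term $Y_2$.* At $z=0$, we have $\Omega=\sum u_jx_j/(1-g)$. Hence

$$
(u_iP_i\Omega)_i=(1-g)^{-1}\sum_iu_ju_l\nabla g_i,\qquad\partial_{Q_1}g_i=-u_ju_l.\tag{3.6}
$$

For every $\chi$,

$$
\sum u_i=0,\qquad\sum_i(u_ju_l)^2=\tfrac14(1-g)^2\omega^4,\qquad u_1u_2u_3=-\tfrac14\kappa^{3/2}\omega^3\sin3\chi.
$$

By Lemma 2.2(iv), the components of $Y_2$ along $n,n',e$ are therefore

$$
3\omega^3,\qquad0,\qquad\tfrac34h\Xi\kappa^{3/2}\omega^3\sin3\chi.
$$

At $(1,0,0)$, we have $\partial_z(u_iP_i\Omega)_i=[\kappa-h^2,h]'$. Its inner product with $\zeta'$ is $3h\kappa$, so $\partial_zQ_1=-h\kappa\zeta'$. This displacement changes $g_i$ at the rate $\sqrt3h\kappa u_i$. Lemma 2.2(iv) now gives

$$
\partial_zY_2^z=-c_3+h^2\gamma\Xi.
$$

*The term $Y_3$.* By Lemma 2.2(i) and (ii), $Q_d=-\gamma\omega\zeta/(\sqrt3h)+O(z^2)$. By (iii), the horizontal part of $Y_3$ vanishes at $z=0$, and

$$
\langle Y_3,e\rangle=\frac{\gamma\sqrt\kappa}h\omega^3\sin3\chi-\sqrt3\gamma\kappa\omega^2z+O(z^2).
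$$

Adding these contributions gives the stated formulas. The constant $c_1$ is a positive multiple of

$$
\Xi+\frac2{\sqrt3h^2}=\frac2{3h^2\gamma}+\frac2{\sqrt3}(\Theta+h^{-2}),
$$

which is positive by (2.6). ∎

## 4. Triple zero eigenvalue and the Lorenz attractor

By Lemmas 3.1 and 3.3, there is a symmetric equilibrium with $\omega=1$ if we choose

$$
a_1=S\Phi(0)/\sqrt3-\sqrt3+O(\varepsilon)
$$

suitably as a smooth function of the other parameters. Write the characteristic polynomial of the three-dimensional linearization in Lemma 3.1 as

$$
(s+\alpha)(s^2+\lambda s-r).
$$

The first factor belongs to $\omega$ and the second to $(\chi,z)$.

**Proposition 4.1.** *For small $\varepsilon$, there is a point $(S,a_2,m)$ at which $\alpha=\lambda=r=0$ and the map $(S,a_2,m)\mapsto(\alpha,\lambda,r)$ is a local diffeomorphism. As $\varepsilon\to0$, this point converges to a limit with $S=6/\Phi(0)$, $\hat\lambda=0$ and $m>0$.*

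*Proof.* Equation (3.4) and Lemmas 3.1–3.3 give

$$
\frac\alpha{\mu\varepsilon}=\frac{S\Phi(0)}{\sqrt3}-2\sqrt3+O(\varepsilon),\qquad
\frac\lambda{\mu\varepsilon}=\hat\lambda+O(\varepsilon),\qquad
\frac r{\varepsilon^2}=c_0-3h^2m(c_1+c_2S)+O(\varepsilon).
$$

At $\varepsilon=0$, setting the right-hand sides to zero determines $S$, $a_2$ and $m>0$ in turn. The Jacobian is triangular and invertible, so the implicit function theorem applies. ∎

**Proposition 4.2.** *At this point, for small $\varepsilon$, the other six eigenvalues of the reduced flow have negative real part.*

*Proof.* The equilibrium is a rigid rotation of $X=X_*+O(\varepsilon)$ with angular velocity $n+O(\varepsilon)$, where $n=n(0)$. Put $\mathcal F(X)=D_X(n\times X)$. In the uniformly rotating frame, the linearization of (3.2) is

$$
\ddot\xi+(\Gamma+\mu\tilde D)\dot\xi+(\varepsilon^{-1}K+\tilde K+\mu N)\xi=0.\tag{4.1}
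$$

Here $\Gamma\xi=(2u_i\,x_i\times\xi_i)_i$ is antisymmetric, and $\tilde K$ is bounded and symmetric. The operator $\tilde D=D_X+\varepsilon S\Sigma+O(\varepsilon^2)$ is symmetric, and $N=\nabla\mathcal F(X_*)+O(\varepsilon)$.

By Lemma 2.2(ii), six eigenvalues $s$ satisfy $\varepsilon s^2\to-\sqrt3$ or $\varepsilon s^2\to-6h^2$. The quotient by rotations removes only bounded eigenvalues, so these are the six in question.

Take one of them with $\nu=\operatorname{Im}s>0$ and eigenvector $\xi$. Pair (4.1) with $\bar\xi$ and take imaginary parts:

$$
\operatorname{Re}s\,\big(2\nu\|\xi\|^2+\operatorname{Im}\xi^*\Gamma\xi\big)=-\mu\nu\Delta,\qquad
\Delta=\xi^*\tilde D\xi+\nu^{-1}\operatorname{Im}\xi^*N\xi.
$$

Since $\nu\to\infty$, it suffices to prove $\Delta>0$. If $\varepsilon s^2\to-\sqrt3$, this follows from Lemma 2.2(i).

It remains to treat the breathing mode. Its limiting eigenvalue is simple, and $\langle Pe,\Gamma Pe\rangle=0$. First-order perturbation in $\sqrt\varepsilon$ gives

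$$
\varepsilon\nu^2=6h^2+O(\varepsilon),\qquad\xi=\xi_0+\frac i\nu\xi_1+O(\varepsilon),\qquad(K-6h^2)\xi_1=-6h^2\Gamma\xi_0,
$$

with $\xi_0=Pe$ and $\xi_1\perp\xi_0$. At $X_*$, we have $\Gamma\xi_0=-2\kappa[0,1]=-2\gamma(\zeta-h\,n\times X_*)$. Thus

$$
\xi_1=2\gamma\Big(h\,n\times X_*+\frac2{\sqrt3}\zeta\Big)=2\gamma\Big[\frac1{3h},1\Big].
$$

Because $\tilde D\xi_0=O(\varepsilon)$,

$$
\Delta=\langle\xi_0,\tilde D\xi_0\rangle+\frac\varepsilon{6h^2}\Big(\langle\xi_1,D\xi_1\rangle+\langle\xi_0,\nabla_{\xi_1}\mathcal F\rangle-\langle\xi_1,\nabla_{\xi_0}\mathcal F\rangle\Big)+O(\varepsilon^{3/2}).\tag{4.2}
$$

The three terms in the bracket may be evaluated at $X_*$. By (2.1) and (2.4),

$$
\langle\xi_0,\tilde D\xi_0\rangle=3\kappa\varepsilon\Big(a_2+c_3+\frac S3\Sigma(\theta)\Big)+O(\varepsilon^2),\qquad\langle\xi_1,D\xi_1\rangle=32\gamma.
$$

By (2.2), $\langle Pe,\mathcal F\rangle=2\langle n',\sum x_i\rangle$ at every nearby configuration. Differentiate along $\xi_1$, using $\nabla_{\xi_1}Pe=-h\xi_1$:

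$$
\langle\xi_0,\nabla_{\xi_1}\mathcal F\rangle=2\langle Pn',\xi_1\rangle+h\langle\xi_1,\mathcal F\rangle=-4\gamma+4\gamma^2.
$$

Motion along $Pe$ keeps the triangle equilateral and the frames $\theta_i,\varphi_i$ parallel, and it increases the height at rate $\kappa$. On this family, (2.4) gives $\mathcal F=[w\kappa/2-2,\ h(w\kappa/2+2)]$, with $h,\kappa,w$ now varying. Consequently, at $X_*$,

$$
\nabla_{\xi_0}\mathcal F=\kappa\big([-1/h,\,2+\sqrt3]+\sqrt3h\Theta[1,h]\big),\qquad
\langle\xi_1,\nabla_{\xi_0}\mathcal F\rangle=4\gamma+3\gamma\kappa^2\Theta.
$$

Substitution in (4.2) yields

$$
\frac\Delta{3\kappa\varepsilon}=a_2+c_3+\frac S3\Sigma(\theta)+\frac{13+7\sqrt3}3-\frac23\Theta+O(\sqrt\varepsilon).
$$

We eliminate $a_2+c_3$ by $\hat\lambda\to0$. Using $S\to6/\Phi(0)$, (2.7), and $h^2\gamma\Xi=\frac23+(2\sqrt3-\frac{10}3)\Theta$, we obtain

$$
\lim_{\varepsilon\to0}\frac\Delta{3\kappa\varepsilon}=6+\frac8{\sqrt3}-\frac{4W(1-W)^2}{1+2W^3}-(4-2\sqrt3)\Theta.
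$$

Since $4W(1-W)^2\le16/27$ and $\Theta<18$, the limit exceeds $10.6-0.6-9.7>0$. ∎

**Proof of Theorem 1.** Propositions 4.1 and 4.2, with (3.1), prove the first assertion.

For each small fixed $\varepsilon$, there is a locally attracting, symmetric, three-dimensional center manifold. It has any prescribed finite smoothness, jointly in the state and the four parameters [9]. At the triple zero, its quadratic Taylor polynomial is uniquely determined by invariance. It is therefore the one in Lemma 3.1.

Since $\partial_z\dot\chi\ne0$, we may use $y_1=\chi$, $y_2=\dot\chi$, $y_3=\omega-1$ as coordinates on it. With $a_1$ chosen as above, symmetry gives

$$
\begin{aligned}
\dot y_1&=y_2,\\
\dot y_2&=(r+A_1y_3)y_1-\lambda y_2+O\big(|y_2y_3|+|y|^2(|y_1|+|y_2|)\big),\\
\dot y_3&=-\alpha y_3+A_2y_1^2+O\big(|y_1y_2|+y_2^2+y_3^2+|y|^3\big).
\end{aligned}\tag{4.3}
$$

At the triple zero, $\dot\omega$ has no linear part. Hence $A_1$ is minus the $\omega$-derivative of the determinant of the odd block. By Lemmas 3.2 and 3.3 and the equation $r=0$,

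$$
A_1=\varepsilon^2\big(6c_0-3h^2m(3c_1+2c_2S)\big)+O(\varepsilon^3)
=3h^2m\varepsilon^2(3c_1+4c_2S)+O(\varepsilon^3)>0.
$$

The $y_1$-axis has direction $(\delta\chi,\delta z)=(1,O(\varepsilon))$, and $F_H$ preserves $\omega$. Thus

$$
A_2=-\frac{m\varepsilon^2S\,\Phi''(0)}{2\sqrt3}+O(\varepsilon^3)<0.
$$

Now keep $\varepsilon$ fixed. For small $\delta>0$, Proposition 4.1 lets us choose $(\alpha,\lambda,r)=(\delta\alpha_0,\delta\lambda_0,\delta^2)$. Set

$$
\tilde t=\delta t,\qquad y_1=\frac{\delta^{3/2}\tilde y_1}{\sqrt{-A_1A_2}},\qquad y_2=\frac{\delta^{5/2}\tilde y_2}{\sqrt{-A_1A_2}},\qquad y_3=-\frac{\delta^2\tilde y_3}{A_1}.
$$

Then (4.3) becomes (1.3), with an error that is $O(\delta)$ in $C^2$ on every fixed ball. ∎

We now use the following published result.

**Theorem 4.3** ([1, Theorems 1 and 3, Sections 1.1–1.2]). *There are $\alpha_0,\lambda_0>0$ for which (1.3) has a Lorenz attractor in a bounded, strictly forward-invariant domain $\mathcal D$. In particular:*

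- *the tangent bundle splits into a strongly contracted line and a plane on which areas grow exponentially;*
- *the only equilibrium in $\mathcal D$ is a hyperbolic saddle, the origin;*
- *the attractor is transitive, contains this saddle, has dense saddle periodic orbits, and has positive topological entropy.*

*These properties persist, with a nearby saddle, under smooth $C^2$-small perturbations.*

**Proof of Theorem 2.** Apply Theorem 1 with these $\alpha_0,\lambda_0$ and a ball containing $\overline{\mathcal D}$. For small $\delta$, the flow on the center manifold has a Lorenz attractor in $\mathcal D$. The same holds for all nearby values of the four gains.

Let $\Lambda$ be the maximal invariant set in $\mathcal D$. Since the center manifold is attracting, $\Lambda$ attracts an open set of the nine-dimensional reduced space. Theorem 4.3 gives assertion (1).

By area expansion, every periodic orbit in $\Lambda$ is a hyperbolic saddle. There are therefore only countably many. Their stable manifolds, and that of the equilibrium, have codimension one. Their union is a null set, and so is its preimage in $(T\mathbb S^2)^3$. This proves the first part of (2).

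Both functions in (1.4) are odd, and both have nonzero $y_1$-derivative at the triple zero. For the speeds, this follows from $(W_1-W_2)'(0)\ne0$. For the distances, (3.6) gives

$$
g_1-g_2=\varepsilon u_3(u_1-u_2)+O(\varepsilon^2),
$$

where $u_3=\sqrt\kappa\,\omega\sin\chi$ and $u_1\ne u_2$ at $\chi=0$. After the rescaling and multiplication by a constant, each function therefore converges to $y_1$ uniformly on $\overline{\mathcal D}$ as $\delta\to0$.

We claim that, if a field is close enough to (1.3) and a function is close enough to $y_1$, then the saddle is the only nonempty compact invariant subset of $\mathcal D$ on which that function is constant.

Otherwise, take a sequence of counterexamples. Since the origin is hyperbolic, none of these sets lies in a fixed small neighborhood of it. A Hausdorff limit is then a compact invariant set of (1.3) in $\overline{\mathcal D}$, different from $\{0\}$, on which $y_1$ is constant. On this set, $y_2=0$ and $y_1(1-y_3)=0$. If $y_1=0$, then $\dot y_3=-\alpha_0y_3$ forces the set to be $\{0\}$. If $y_1\ne0$, the set is a second equilibrium, which lies in $\mathcal D$ by strict invariance. Both cases are impossible, and the claim follows.

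Take $\delta$ and the neighborhood of gains small enough for the claim to apply. If either function in (1.4) converges along a solution in the basin, then the $\omega$-limit set of that solution is the saddle. This happens only for a null set of initial data. ∎

## 5. Conclusion

The flocking operator does not always stabilize the boosted spherical model. For three agents, any admissible profile satisfying (1.2), and $0<\beta<2+\sqrt3$, an open set of gains produces a Lorenz attractor. In this regime, higher speed destabilizes the heading of the triangle through its elastic deformation, while a change of heading lowers the speed through the boost. A theorem on convergence to formation flight must therefore restrict the gains, the initial data, or the number of agents. We have not determined whether such attractors occur for more agents or at moderate gains.
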